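# Optimal Hardness of Tensor Train Recovery under the Restricted Isometry Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor train (TT) format stores an order-$N$ tensor with a number of parameters linear in $N$. When a sensing operator has the restricted isometry property (RIP) and an accurate initial point is available, gradient descent on the TT factors recovers such a tensor without ever forming it. We ask whether the full tensor can also be avoided in finding the initial point, when the measurement tensors are themselves given in TT format. We show that it cannot, already for noiseless measurements of a rank-one tensor of size $2\times\cdots\times2$.

We first study spectral initialization and show that it needs an RIP constant of order $2^{-N/2}$, up to polynomial factors. This corrects a published guarantee. We then turn to arbitrary algorithms. A guess that ignores the data has squared correlation $2^{-N-o(N)}$ with the target. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm reaches $2^{-(1-\gamma)N}$ for any $\gamma>0$. Under the randomized strong exponential time hypothesis, no estimate of subexponential size reaches this level even in time $2^{(1-\gamma)N}$. Both results allow any polynomial RIP order and any inverse-polynomial RIP constant, with the number of measurements of the standard subgaussian bound. We also show that the known basin of attraction is optimal up to polynomial factors, among all efficient algorithms.

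## 1 Introduction

The number of entries of a tensor grows exponentially with its order $N$, so computation at high order depends on compressed formats. The *tensor train* (TT) format (Oseledets, 2011), called a matrix product state in physics, writes
$$
\mathcal X(s_1,\dots,s_N)=X_1(s_1)X_2(s_2)\cdots X_N(s_N),\qquad X_i(s_i)\in\mathbb R^{r_{i-1}\times r_i},\quad r_0=r_N=1. \tag{1}
$$
Sums, inner products and truncations can all be computed from the factors $X_i$, at a cost polynomial in $N$ and the ranks.

In TT sensing, one recovers a tensor $\mathcal X^\star$ of low TT rank from
$$
y=\mathcal A(\mathcal X^\star)=\big(\langle\mathcal A_1,\mathcal X^\star\rangle,\dots,\langle\mathcal A_m,\mathcal X^\star\rangle\big). \tag{2}
$$
The usual assumption on $\mathcal A$ is the restricted isometry property (RIP). For sparse vectors and low-rank matrices, a small RIP constant is enough for recovery in polynomial time (Candès and Tao, 2005; Recht et al., 2010). For tensor trains, the guarantees for iterative hard thresholding (Rauhut et al., 2017) and for optimization on the fixed-rank manifold (Budzinskiy and Zamarashkin, 2021) need further hypotheses.

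Qin, Wakin and Zhu (2024) analyzed Riemannian gradient descent (RGD) on the factors. They proved local linear convergence from the RIP alone, with a basin and a rate that are polynomial in $N$. They also stated that spectral initialization lands in this basin once the RIP constant is an inverse polynomial in $N$. If the $\mathcal A_k$ are given in TT format, both stages can be run on the factors, so the whole method would take polynomial time. This raises the following question.

> *Suppose that the operator satisfies the RIP and is given in TT format. How much can be learned about $\mathcal X^\star$ in less time than it takes to write down the full tensor?*

**Challenges:** The RIP excludes the usual sources of hardness. It keeps the least-squares loss within a factor $1\pm\delta$ of the squared distance to $\mathcal X^\star$ on all low-rank tensors. A reduction therefore cannot have near-solutions far from the true one, such as assignments that violate few constraints. It must also produce the exact measurements of a solution that it does not know. Finally, sharp exponents require an encoding that wastes only a small fraction of the $N$ modes.

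**Our contributions:** We work with binary modes, so the full tensor has $2^N$ entries.

- We first determine the RIP constant that spectral initialization needs. It is $2^{-N/2}$ up to polynomial factors (Theorem 3). Hence the initialization guarantee of Qin et al. (2024) does not hold as stated. Their local convergence results are unaffected.
- We then show that no other efficient method can replace it. It is NP-hard, under randomized reductions, to improve the exponent of the correlation achieved by a blind guess (Theorem 6). A warm start does not help if its error equals the smallest singular value of the target (Corollary 7).
- Under the randomized strong exponential time hypothesis, improving on a blind guess takes time $2^{(1-\gamma)N}$, for every $\gamma>0$, on inputs of polynomial size (Theorem 8).

These are worst-case results for operators given in TT format. They do not concern a particular random ensemble, or inputs that list all $m2^N$ entries of the operator.

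**Paper organization.** Section 2 fixes the model. Section 3 treats spectral initialization, and Section 4 gives the lower bounds for all algorithms. Section 5 concludes. Complete proofs are in the appendices.

**Notations.** Tensors are indexed by $s\in\{0,1\}^N$. The tensor $\mathcal E_s$ has entry one at $s$ and zero elsewhere, $\mathbf 1$ is the all-ones tensor, and $\circ$ is the entrywise product. We write $\|\cdot\|$ for the spectral norm and $[n]=\{1,\dots,n\}$. The squared correlation of two nonzero tensors is
$$
\rho(\mathcal X,\mathcal Y)=\frac{\langle\mathcal X,\mathcal Y\rangle^2}{\|\mathcal X\|_F^2\|\mathcal Y\|_F^2}.
$$

## 2 Preliminaries of Tensor Train Sensing and the Computational Model

### 2.1 Tensor Train Sensing

The *TT rank* of $\mathcal X$ is the least possible value of $\max_i r_i$ in (1). It is subadditive under sums and submultiplicative under entrywise products. The factors of a sum or product are obtained from direct sums or Kronecker products of the slices $X_i(s_i)$.

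Let $L(X_i)$ be the matrix that stacks $X_i(0)$ above $X_i(1)$. Every tensor has a *left-orthogonal form* of minimal ranks, in which $L(X_i)$ has orthonormal columns for $i<N$. The $i$-th unfolding of $\mathcal X$ is the matrix whose rows are indexed by $(s_1,\dots,s_i)$. We write $\underline\sigma(\mathcal X)$ and $\overline\sigma(\mathcal X)$ for the smallest nonzero and the largest singular value among all unfoldings, and set $\kappa=\overline\sigma/\underline\sigma$.

**Definition 1.** The operator $\mathcal A$ has the *$r$-RIP with constant $\delta$* if every $\mathcal X$ of TT rank at most $r$ satisfies
$$
\Big|\tfrac1m\|\mathcal A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\Big|\le\delta\|\mathcal X\|_F^2 .
$$

Independent subgaussian entries give this property with $m=O(\delta^{-2}Nr^2\log(Nr))$ (Rauhut et al., 2017). If the TT ranks of $\mathcal X$ and $\mathcal Y$ add up to at most $r$, polarization gives
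$$
\Big|\tfrac1m\langle\mathcal A(\mathcal X),\mathcal A(\mathcal Y)\rangle-\langle\mathcal X,\mathcal Y\rangle\Big|\le\delta\|\mathcal X\|_F\|\mathcal Y\|_F. \tag{3}
$$

### 2.2 Computational Model

Fix integer-valued functions $r=r(N)\ge2$ and $1/\delta=1/\delta(N)\ge3$. We require only that they be polynomially bounded and computable in time polynomial in $N$. Put
$$
m=C_0\,\delta^{-2}Nr^2\lceil\log_2N\rceil, \tag{4}
$$
where $C_0$ is a sufficiently large absolute integer constant.

**Definition 2.** An *instance* consists of rational TT factors for $\mathcal A_1,\dots,\mathcal A_m$ and a vector $y\in\mathbb Q^m$. It is *valid* if $\mathcal A$ has the $r$-RIP with constant $\delta$ and $y=\mathcal A(\mathcal X^\star)$ for a nonzero rank-one tensor $\mathcal X^\star$. An *estimate* is a nonzero tensor $\widehat{\mathcal X}$ given by rational TT factors of any ranks. Sizes are measured in bits.

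The target of a valid instance is unique because $r\ge2$. Algorithms need to succeed only on valid instances.

We use two standard hypotheses. The first is $\mathsf{NP}\ne\mathsf{RP}$. The second is the *randomized strong exponential time hypothesis* (SETH): for every $\gamma>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $n$ variables in time $O(2^{(1-\gamma)n})$.

## 3 Warm-up: Spectral Initialization

Spectral initialization applies the TT-SVD, truncated at the ranks of $\mathcal X^\star$, to the back-projection:
$$
\mathcal X^{(0)}=\operatorname{SVD}^{tt}(\mathcal T),\qquad \mathcal T=\frac1m\sum_{k=1}^m y_k\mathcal A_k .
$$
RGD then minimizes $\frac1{2m}\|\mathcal A(\mathcal X)-y\|_2^2$ over left-orthogonal factors. It takes Riemannian gradient steps on Stiefel manifolds for the first $N-1$ factors and ordinary gradient steps for the last.

**Theorem 3.** *Let $N\ge3$.*

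*(i) If $\mathcal X^\star$ has TT rank less than $r$ and $\mathcal A$ has the $r$-RIP with constant $\delta$, then*
$$
\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le(1+\sqrt{N-1})\,2^{N/2}\,\delta\,\|\mathcal X^\star\|_F .
$$

*(ii) For every $r$, there are a rank-one target and an operator with $r$-RIP constant $O\big(r\sqrt{N\log N}\,2^{-N/2}\big)$ such that $\mathcal X^{(0)}$ is orthogonal to $\mathcal X^\star$. All RGD iterates started from $\mathcal X^{(0)}$ are orthogonal to $\mathcal X^\star$ as well, for any step sizes.*

Appendix B contains the proof. Qin et al. (2024, Section 4.1) state the bound in (i) without the factor $2^{N/2}$, and deduce a corollary on global recovery. Part (ii) is a counterexample to both statements. Their argument uses the quasi-optimality of the TT-SVD in a norm defined by correlation with low-rank tensors, whereas that property is a statement about the Frobenius norm.

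Theorem 3 concerns one algorithm. The next section covers all of them.

## 4 Hardness of Low-rank Tensor-train Sensing

Our reductions hide a string $s^\star$ as the position of the only nonzero entry of $\mathcal X^\star$. This sparsity is a matter of coordinates, since an orthogonal change of basis in each mode preserves TT ranks and the RIP. The reduction does not know $s^\star$. It can only sample a simple randomized test for it.

**Definition 4.** A *test of width $w$* for a set $Z\subseteq\{0,1\}^N$ is a random function
$$
h(s)=\phi(s_1g_1+\dots+s_Ng_N),
$$
where the $g_i$ lie in a fixed abelian group $\Gamma$ of order at most $w$, and $\phi:\Gamma\to\{0,1\}$. We require that $h(s)=1$ always for $s\in Z$, and that $\mathbb P(h(s)=1)\le1/2$ for each $s\notin Z$.

The solution set of a system of affine equations modulo a prime $p$ has a test of width $p$: check a uniformly random linear combination of the equations. The product of tests for two sets is a test for their intersection, and the widths multiply.

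**Lemma 5.** *Fix $w$. There is a randomized algorithm that draws samples of a width-$w$ test for $Z\subseteq\{0,1\}^N$ and outputs a list of instances. Its running time is bounded by a polynomial in $N$ that depends only on $w$ and the functions $r,\delta$. If $Z=\{s^\star\}$, then with probability at least $1-2^{1-N}$ the list contains a valid instance with target $\beta^{-1}\mathcal E_{s^\star}$, for some $\beta\in[1/2,1]$.*

The proof is in Appendix C.

**Proof sketch.** Averaging products of tests gives a tensor $\mathcal P$ of polynomial TT rank that equals one at $s^\star$ and is uniformly small elsewhere. We take random TT tensors $\mathcal H_k$ and $\mathcal G_j$, random signs $y_k$, and a scalar $\lambda$, and set
$$
\mathcal A_k=(\mathbf 1-\mathcal P)\circ\mathcal H_k+y_k\,\lambda\,\mathcal P\circ\mathcal G_j. \tag{5}
$$
The first term is a random measurement whose entry at $s^\star$ has been erased. The second writes a fixed multiple of $y_k$ in its place.

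The factor $\mathcal G_j$ is essential. The small entries of $\mathcal P$ are nonnegative and exponentially numerous, so $\mathcal P$ alone can have a huge inner product with a rank-one tensor. Multiplying by $\mathcal G_j$ makes them cancel against all low-rank tensors at once. The rank needed for $\mathcal G_j$ does not depend on the rank of $\mathcal P$, so we can choose it first and then make the unwanted entries of $\mathcal P$ as small as required.

### 4.1 Optimality of a Blind Guess in Polynomial Time

Consider the following estimate, which ignores the data. Split the modes into blocks of at most $\log_2N$ modes, using $O(N/\log N)$ blocks, and take the tensor product of independent uniformly random unit vectors, one per block. A block of dimension $D$ contributes a factor $\xi/D$ to $\rho$, where $\mathbb E|\log\xi|=O(1)$. By Markov's inequality, $\rho\ge2^{-N-O(N/\log N)}$ with probability at least $2/3$, for every rank-one target. This exponent cannot be improved.

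**Theorem 6.** *Let $\gamma\in(0,1)$. Suppose that a randomized polynomial-time algorithm, on every valid instance, returns with probability at least $2/3$ an estimate satisfying*
$$
\rho(\widehat{\mathcal X},\mathcal X^\star)\ge2^{-(1-\gamma)N}. \tag{6}
$$
*Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix D. The theorem applies, for example, to $r=N+3$ and $\delta=N^{-3}$, which meet the hypotheses of the global recovery claim of Qin et al. (2024).

**Proof sketch.** The correlation in (6) is too small to locate $s^\star$ by sampling from $\widehat{\mathcal X}$, so we use the TT structure of the estimate. We let $s^\star$ consist of an NP witness followed by many copies of one symbol of its Reed–Solomon encoding. On the modes of each copy, $\widehat{\mathcal X}$ lives in a subspace whose dimension is much smaller than the alphabet. Inequality (6) then confines the symbol to a short list. Repeating this for every position of the code and decoding from the lists reveals the witness. This use of polynomial reconstruction follows Sivakumar (1999).

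The same instances limit the value of a warm start.

**Corollary 7.** *Let $\gamma\in(0,1)$ and assume $\mathsf{NP}\ne\mathsf{RP}$. Suppose we are given an operator as in a valid instance, the measurements $y=\mathcal A(\mathcal X^\star)$ of a tensor with TT ranks $(2,\dots,2)$ and $\kappa(\mathcal X^\star)\le2$, and a TT tensor $\mathcal X^{(0)}$ with*
$$
\|\mathcal X^{(0)}-\mathcal X^\star\|_F=\underline\sigma(\mathcal X^\star).
$$
*No randomized polynomial-time algorithm returns, with probability at least $2/3$ on all such inputs, an estimate with*
$$
\|\widehat{\mathcal X}-\mathcal X^\star\|_F^2\le\big(1-2^{-(1-\gamma)N}\big)\|\mathcal X^{(0)}-\mathcal X^\star\|_F^2 .
$$
*The same holds if the condition $\kappa(\mathcal X^\star)\le2$ is replaced by $\|\mathcal X^{(0)}-\mathcal X^\star\|_F\le2^{-N}\|\mathcal X^\star\|_F$.*

For the well-conditioned targets here, with $r=2(N+3)$ and small $\delta$, Qin et al. (2024) prove convergence of RGD from distance $c\,\underline\sigma(\mathcal X^\star)/N^2$. No efficient algorithm can enlarge this radius by more than a factor $O(N^2)$.

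**Contrast with matrix sensing.** For matrices, the truncated SVD both minimizes the distance to $\mathcal T$ and maximizes the correlation with it. Hegde et al. (2015) call the approximate versions of these tasks tail and head approximation. The TT-SVD solves the first within a factor $\sqrt{N-1}$.

For the second, apply (3) to a valid instance. A unit rank-one tensor that attains a fraction $3\delta$ of the largest rank-one correlation with $\mathcal T$ has $\rho\ge\delta^2$. By Theorem 6, rank-one head approximation of a TT tensor is therefore hard within every polynomial factor in $N$.

**Comparison with earlier results.** Best rank-one approximation is NP-hard (Hillar and Lim, 2013), but there the data do not come from a low-rank tensor, and the noiseless version is easy. For Gaussian measurements of fixed order, Luo and Zhang (2024) and Diakonikolas et al. (2023) prove lower bounds against low-degree polynomials or statistical queries. Those are average-case results for restricted classes of algorithms. Ours are worst-case results for all algorithms, in a different input model.

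On the positive side, Shao (2026) gives an initialization with polynomially many measurements for tensor trains that also have a sparse low-order interaction structure. Theorem 6 shows that some assumption beyond low rank and the RIP is necessary.

### 4.2 The Cost of the Full Tensor Is Unavoidable

The instances of Lemma 5 can be solved in time $2^N\operatorname{poly}(N)$. Indeed, (3) shows that the largest entry of $\mathcal T$ is at $s^\star$. The next result shows that this search is essentially optimal.

**Theorem 8.** *Assume randomized SETH. For every $\gamma\in(0,1)$ there is a constant $c$ with the following property. No randomized algorithm running in time $O(2^{(1-\gamma)N})$ returns, with probability at least $2/3$ on every valid instance of size at most $N^c$, an estimate of size $2^{o(N)}$ that satisfies (6).*

The proof is in Appendix E. It needs a test of constant width for a sparse $k$-CNF formula, using barely more bits than the formula has variables. We adapt the Merlin–Arthur protocol of Aaronson and Wigderson (2009), in the form with algebraic geometry codes due to Rubinstein (2018). The version with $k$-fold products appears in Karthik et al. (2019).

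## 5 Conclusion and Outlook

For tensor trains, the RIP ensures uniqueness and fast local convergence, but it does not make initialization tractable. In the worst case, a blind guess has the best correlation exponent available in polynomial time. Under randomized SETH, doing better costs about as much as forming the full tensor. An efficient global guarantee must therefore use more about the operator or the target than the RIP and low rank.

**Extension to measurements of small rank.** Our measurement tensors have TT ranks that are large polynomials in $N$, $r$ and $1/\delta$. We do not know whether hardness persists when these ranks are as small as the RIP permits.

**Extension beyond the size of the tensor.** Theorem 8 is tight for targets with one nonzero entry. For general rank-one targets, a search over a net takes time $2^{O(N\log N)}$. Whether $2^{O(N)}$ always suffices remains open.

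## Appendix A. Technical Tools Used in the Proofs

The first lemma is the standard covering argument on the factors; compare Rauhut et al. (2017) and Qin et al. (2024).

**Lemma 9.** *Let $\mathbb B_r$ be the set of tensors (1) with $r_1=\dots=r_{N-1}=r$ and $\|L(X_i)\|\le1$ for all $i\in[N]$. Its members have Frobenius norm at most one, and it contains all unit-norm tensors of TT rank at most $r$.*

*There is a subset $\mathcal N\subset\mathbb B_r$ with $|\mathcal N|\le(9N)^{2Nr^2}$ such that the maximum modulus of any linear form on $\mathbb B_r$ is at most twice its maximum modulus on $\mathcal N$. The same holds for bilinear forms on $\mathbb B_r^2$ and $\mathcal N^2$.*

*Proof.* We have $\sum_{s_i}X_i(s_i)^\top X_i(s_i)\preceq I$. Summing $\mathcal X(s)^2$ over $s_1$, then $s_2$, and so on, gives the norm bound. Padding the left-orthogonal form with zeros gives the inclusion.

Each factor ranges over the unit ball of a normed space of dimension at most $2r^2$. This ball has a $\frac1{4N}$-net of size at most $(1+8N)^{2r^2}$. Let $\mathcal N$ consist of the tensors whose factors lie in these nets.

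A form with maximum modulus $M$ is multilinear in at most $2N$ factors. Replacing them one at a time by net points changes its value by at most $2N\cdot M/(4N)=M/2$. ∎

We also use five published results.

**Lemma 10** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). *There is an absolute constant $c_0>0$ with the following property. Let $S$ have $K$ rows and independent entries uniform on $\{\pm K^{-1/2}\}$. For every fixed matrix $M$ and $t\in(0,1)$,*
$$
\mathbb P\Big(\big|\|SM\|_F^2-\|M\|_F^2\big|>t\|M\|_F^2\Big)\le2e^{-c_0Kt^2}.
$$

This is the case of the quadratic form $K^{-1}I_K\otimes MM^\top$. Its Frobenius norm is at most $\|M\|_F^2/\sqrt K$, and its spectral norm is at most $\|M\|_F^2/K$.

**Lemma 11** (Valiant and Vazirani, 1986). *Let $Z\subseteq\{0,1\}^n$ be nonempty. Choose a number uniformly from $\{2,\dots,n+1\}$, and impose that many independent uniformly random affine equations modulo $2$. With probability at least $1/(8n)$, exactly one element of $Z$ satisfies them.*

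**Lemma 12** (Guruswami and Sudan, 1999). *Given $\nu$ distinct points of $\mathbb F_q^2$, one can list in time $\operatorname{poly}(q,n)$ all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n\nu}$ of the points.*

**Lemma 13** (Impagliazzo et al., 2001). *For every $k$ and $\alpha>0$ there is a constant $c_2$ such that any $k$-CNF formula on $n$ variables can be written, in time $2^{\alpha n}\operatorname{poly}(n)$, as a disjunction of at most $2^{\alpha n}$ $k$-CNF formulas on the same variables, each with at most $c_2n$ clauses.*

**Lemma 14** (Garcia and Stichtenoth, 1996; Shum et al., 2001). *Fix a prime $p\ge7$. For each $j\ge1$ there are linear codes $C_D\subseteq\mathbb F_{p^2}^{\,\nu}$, where $\nu=(p-1)p^j$ and $0\le D<\nu$, such that:*

- *$D+1-p^j\le\dim C_D\le D+1$;*
- *a nonzero word of $C_D$ has at most $D$ zero coordinates;*
- *$C_D\circ C_{D'}\subseteq C_{D+D'}$ whenever $D+D'<\nu$;*
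- *a generator matrix of $C_D$ can be computed in time $\operatorname{poly}(\nu)$.*

These are the one-point codes on the $j$-th curve of the Garcia–Stichtenoth tower, whose genus is at most $p^j$.

## Appendix B. Proof of Theorem 3 on Spectral Initialization

**Upper bound.** Apply (3) to $\mathcal X^\star$ and $\mathcal E_s$. Every entry of $\mathcal T-\mathcal X^\star$ has modulus at most $\delta\|\mathcal X^\star\|_F$, so
$$
\|\mathcal T-\mathcal X^\star\|_F\le2^{N/2}\delta\|\mathcal X^\star\|_F .
$$
Quasi-optimality of the TT-SVD (Oseledets, 2011, Corollary 2.4) gives $\|\mathcal X^{(0)}-\mathcal T\|_F\le\sqrt{N-1}\,\|\mathcal X^\star-\mathcal T\|_F$. The triangle inequality proves (i).

**The operator.** Let $\mathcal X^\star=\mathcal E_{(0,\dots,0)}$. Let $\mathcal W$ have independent entries $\pm2^{-(N-2)/2}$ on the set $\Omega=\{s:s_1=s_2=1\}$, and zeros elsewhere. Then $\|\mathcal W\|_F=1$. For fixed $\mathcal X\in\mathbb B_r$, Hoeffding's inequality gives
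$$
\mathbb P(|\langle\mathcal W,\mathcal X\rangle|>t)\le2\exp(-2^{N-3}t^2).
$$
By Lemma 9 and a union bound, we can fix the signs so that
$$
\omega:=\max_{\mathcal X\in\mathbb B_r}|\langle\mathcal W,\mathcal X\rangle|=O\big(r\sqrt{N\log N}\,2^{-N/2}\big).
$$
For this example take $m=2^N$ and
$$
\mathcal A(\mathcal X)=\sqrt m\,\operatorname{vec}\big(\mathcal X+2\langle\mathcal W,\mathcal X\rangle\mathcal X^\star\big).
$$
Since $\omega\le1$, its $r$-RIP constant is at most $4\omega+4\omega^2\le8\omega$.

**The iterates.** Here $\mathcal T=\mathcal X^\star+2\mathcal W$. Its first unfolding has orthogonal rows of norms $1$ and $2$. The TT-SVD therefore selects $u=(0,1)^\top$, up to sign, as the first factor. The remainder is supported on $s_2=1$, so the second factor is also $\pm u$.

Suppose that an iterate $\mathcal X$ has these two factors. Then $\frac1m\mathcal A^*\mathcal A(\mathcal X-\mathcal X^\star)$ is a multiple of $\mathcal X^\star$ plus a tensor supported on $\Omega$. The gradient in the first factor is its contraction with all the other factors. The second factor annihilates the $\mathcal X^\star$ term, so this gradient is parallel to $u$, and the Riemannian gradient is zero. The same argument applies to the second factor. Thus every iterate is supported on $\Omega$ and is orthogonal to $\mathcal X^\star$. ∎

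## Appendix C. Proof of Lemma 5 on the Construction of the Operator

Let $m$ be as in (4), and set
$$
\epsilon=\frac{\delta}{18},\qquad K=(2Nm)^2,\qquad \eta=\frac{\epsilon}{4\sqrt K},\qquad \pi_0=2e^{-c_0m\epsilon^2}.
$$
The construction uses only samples of the test. In its analysis we assume $Z=\{s^\star\}$.

**The filter.** A sample $h$ of the test is a tensor of TT rank at most $w$. Its $i$-th slice is the permutation matrix of translation by $s_ig_i$ on $\Gamma$, and the boundary vectors are the indicator of $0$ and the vector $\phi$.

Let $\tau=\lceil\log_2(2/\eta)\rceil$ and $J=\lceil4N/\eta^2\rceil$. From independent samples, form
$$
\mathcal P=\frac1J\sum_{a=1}^Jh_{a,1}\circ\cdots\circ h_{a,\tau}.
$$
Its TT rank is at most $Jw^\tau=\operatorname{poly}(N)$. For $s\ne s^\star$, each summand has mean at most $\eta/2$. Hoeffding's inequality gives $\mathbb P(\mathcal P(s)>\eta)\le e^{-J\eta^2/2}\le e^{-2N}$. Hence, with probability at least $1-2^{-N}$,
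$$
\mathcal P(s^\star)=1,\qquad 0\le\mathcal P(s)\le\eta\quad\text{for all }s\ne s^\star. \tag{7}
$$
We condition on such a $\mathcal P$.

**The sketch.** We use a recursive sketch of the kind studied by Ahle et al. (2020) and Cazeaux et al. (2026). Draw matrices $S_i=[S_i(0)\ \ S_i(1)]$ with independent entries $\pm K^{-1/2}$. The matrix $S_1$ has size $K\times2$, and the others have size $K\times2K$. Define
$$
G(\mathcal X)=\sum_s\mathcal X(s)\,S_N(s_N)\cdots S_1(s_1)\in\mathbb R^K .
$$
Its $l$-th coordinate is $\langle\mathcal G_l,\mathcal X\rangle$, where $\mathcal G_l(s)=S_1(s_1)^\top\cdots S_N(s_N)^\top e_l$. Every linear combination of the $\mathcal G_l$ has TT rank at most $K$.

Call a linear map *accurate* on an input if it changes the squared norm by a factor in $[1-\epsilon,1+\epsilon]$. The vector $G(\mathcal X)$ is computed in $N$ steps. Step $i$ reshapes the current array and multiplies it by $S_i$, which is independent of that array. Apply Lemma 10 at each step with $t=\epsilon/(2N)$. Since $Kt^2\ge m\epsilon^2$ and $1-\epsilon\le(1\pm t)^N\le1+\epsilon$, every fixed $\mathcal X$, of any rank, satisfies
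$$
\mathbb P(G\text{ is not accurate on }\mathcal X)\le N\pi_0. \tag{8}
$$

**The instances.** Draw an independent sign matrix $\Sigma=(\sigma_{kl})$, with $k\in[m]$ and $0\le l\le K$. For every $j\in[K]$ and every $\lambda\in\frac\epsilon2\mathbb Z$ with $|\lambda|\le2\sqrt K$, define
$$
B(\mathcal X)=\begin{bmatrix}\lambda\langle\mathcal G_j,\mathcal P\circ\mathcal X\rangle\\ G(\mathcal X-\mathcal P\circ\mathcal X)\end{bmatrix},\qquad
\mathcal A(\mathcal X)=\Sigma B(\mathcal X),\qquad y_k=\sigma_{k0}.
$$
The measurement tensors are those of (5), with $\mathcal H_k=\sum_{l\ge1}\sigma_{kl}\mathcal G_l$. They have rational factors of ranks at most $(2Jw^\tau+1)K$. The algorithm outputs all these instances, which takes polynomial time.

**Choice of a valid candidate.** Suppose that $G$ is accurate on $\mathcal E_{s^\star}$. Let $j$ maximize $|\mathcal G_j(s^\star)|$, so that
$$
\frac1{2\sqrt K}\le|\mathcal G_j(s^\star)|\le2 .
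$$
Obtain $\lambda$ by rounding $1/\mathcal G_j(s^\star)$ toward zero to a multiple of $\epsilon/2$. This pair is on the list, and $\beta:=\lambda\mathcal G_j(s^\star)$ lies in $[1-\epsilon,1]$. The pair does not depend on $\Sigma$.

By (7), $B(\mathcal E_{s^\star})=(\beta,0,\dots,0)^\top$. Thus $y=\mathcal A(\beta^{-1}\mathcal E_{s^\star})$ holds exactly. It remains to prove the RIP for this candidate.

**Bound for a fixed tensor.** Write a unit-norm tensor as $\mathcal X=x\mathcal E_{s^\star}+\mathcal X'$, with $\mathcal X'(s^\star)=0$. By (7),
$$
\|\mathcal P\circ\mathcal X'\|_F\le\eta,\qquad
(1-\eta)\|\mathcal X'\|_F\le\|\mathcal X-\mathcal P\circ\mathcal X\|_F\le\|\mathcal X'\|_F .
$$
Suppose that $G$ is accurate on $\mathcal P\circ\mathcal X'$ and on $\mathcal X-\mathcal P\circ\mathcal X$. The first coordinate of $B(\mathcal X)$ is $b_0=\beta x+\lambda\langle\mathcal G_j,\mathcal P\circ\mathcal X'\rangle$. Therefore
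$$
|b_0-x|\le\epsilon+2\sqrt K\cdot2\eta=2\epsilon,\qquad |b_0^2-x^2|\le5\epsilon .
$$
The squared norm of the other coordinates differs from $\|\mathcal X'\|_F^2$ by at most $\epsilon+2\eta\le2\epsilon$. Hence $\big|\|B(\mathcal X)\|_2^2-1\big|\le7\epsilon$.

If $\Sigma/\sqrt m$ is also accurate on $B(\mathcal X)$, then
$$
\Big|\tfrac1m\|\mathcal A(\mathcal X)\|_2^2-\|\mathcal X\|_F^2\Big|\le9\epsilon\|\mathcal X\|_F^2. \tag{9}
$$
By (8) and Lemma 10, the three accuracy conditions for $\mathcal X$ fail with total probability at most $(2N+1)\pi_0$. By homogeneity, the same holds for a fixed tensor of any norm.

**Uniform bound.** Require (9) for all $\mathcal X\pm\mathcal Y$ with $\mathcal X,\mathcal Y\in\mathcal N$. Including the condition at $\mathcal E_{s^\star}$, the failure probability is at most
$$
\big(N+2|\mathcal N|^2(2N+1)\big)\pi_0\le14N(9N)^{4Nr^2}e^{-c_0m\epsilon^2}\le2^{-N},
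$$
provided that $C_0$ is large enough.

Let $\Delta(\mathcal X,\mathcal Y)=\frac1m\langle\mathcal A(\mathcal X),\mathcal A(\mathcal Y)\rangle-\langle\mathcal X,\mathcal Y\rangle$. On $\mathcal N^2$, polarization gives
$$
|\Delta(\mathcal X,\mathcal Y)|\le\tfrac{9\epsilon}4\big(\|\mathcal X+\mathcal Y\|_F^2+\|\mathcal X-\mathcal Y\|_F^2\big)\le9\epsilon .
$$
By Lemma 9, $|\Delta|\le18\epsilon=\delta$ on $\mathbb B_r^2$. This implies the $r$-RIP. Adding the failure probability of (7) completes the proof. ∎

## Appendix D. Proofs of Theorem 6 and Corollary 7 on NP-hardness

**Proof of Theorem 6.** Decreasing $\gamma$ if necessary, assume that $1/\gamma$ is an integer. We reduce from the NP-complete problem of positive one-in-three satisfiability (Schaefer, 1978). It asks for $z\in\{0,1\}^n$ satisfying given equations $z_a+z_{a'}+z_{a''}=1$. For binary variables, such an equation holds if and only if it holds modulo $3$.

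Suppose that the system is satisfiable, and add the random equations of Lemma 11. With probability at least $1/(8n)$, there is exactly one solution $z^\star$. We show how to find it in that event. We may assume that $n$ is large.

**Encoding.** Put $N=4n/\gamma$, $b=\lceil C_1\log_2n\rceil$ and $q=2^b$, where the constant $C_1$ is chosen below. Identify $\mathbb F_q$ with $\{0,1\}^b$ through a basis over $\mathbb F_2$, and let
$$
f_z(x)=\sum_{i=1}^nz_ix^{i-1}.
$$
Let $M=\lfloor(N-n-2)/b\rfloor$. For each $x\in\mathbb F_q$, consider the string of length $N$
$$
s^\star_x=\big(0,\ z^\star,\ \underbrace{f_{z^\star}(x),\dots,f_{z^\star}(x)}_{M\text{ blocks}},\ 0,\dots,0\big),
$$
which ends in at least one zero.

The map $z\mapsto f_z(x)$ is linear over $\mathbb F_2$. So $s^\star_x$ is the only solution of a known system of equations modulo $2$ and $3$, and it has a test of width $6$. Moreover, $Mb\ge N-2n=(1-\gamma/2)N$. Since $1-\gamma\le(1-\gamma/2)^2$, we get
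$$
2^{-(1-\gamma)N}\ge q^{-(1-\gamma/2)M}. \tag{10}
$$

For each $x$, independently, apply Lemma 5 and run the assumed algorithm on every instance in the list. Stop each run at its time bound and discard malformed outputs. For each $x$, the number of estimates and their ranks are at most $N^{c_1}$. The constant $c_1$ does not depend on $C_1$, because the width is always $6$. With probability at least $0.6$, some estimate satisfies (6) with respect to $\mathcal E_{s^\star_x}$.

**From an estimate to a list.** Fix an estimate $\widehat{\mathcal X}$ and a block $i\in[M]$. The product of the slices of $\widehat{\mathcal X}$ over this block is a matrix-valued function of $t\in\{0,1\}^b$. Its entries, viewed as vectors in $\mathbb R^q$, span a subspace of dimension at most $N^{2c_1}$. Let $\Pi_i$ be the orthogonal projector onto this subspace. It is a rational $q\times q$ matrix that can be computed in polynomial time.

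By (1), applying $\Pi_i$ to block $i$ leaves $\widehat{\mathcal X}$ unchanged. Move all $M$ projectors onto $\mathcal E_{s^\star_x}$ and use the Cauchy–Schwarz inequality. With $t^\star=f_{z^\star}(x)$, this gives
$$
\rho(\widehat{\mathcal X},\mathcal E_{s^\star_x})\le\prod_{i=1}^M\|\Pi_ie_{t^\star}\|_2^2=\prod_{i=1}^M\Pi_i(t^\star,t^\star).
$$
If (6) holds, then (10) shows that $\Pi_i(t^\star,t^\star)\ge q^{-(1-\gamma/2)}$ for some $i$.

Let $\Lambda_x$ consist of all $t$ with $\Pi_i(t,t)\ge q^{-(1-\gamma/2)}$, for some block and some estimate obtained for $x$. The diagonal entries of a projector are nonnegative and sum to its rank. Hence
$$
|\Lambda_x|\le N^{3c_1+1}q^{1-\gamma/2}\le\frac q{16n},
$$
where the last inequality holds once $C_1$ is large enough. We have shown that $f_{z^\star}(x)\in\Lambda_x$ with probability at least $0.6$, independently for each $x$.

**Decoding.** There are $\nu\le q^2/(16n)$ points $(x,t)$ with $t\in\Lambda_x$. By Hoeffding's inequality, with probability $1-o(1)$ the graph of $f_{z^\star}$ contains at least $q/2>\sqrt{n\nu}$ of them. Lemma 12 then produces a list containing $f_{z^\star}$, whose coefficients are $z^\star$.

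We accept only after checking a candidate against the original equations. The procedure takes polynomial time, never accepts an unsatisfiable system, and accepts a satisfiable one with probability $\Omega(1/n)$. Repeating it gives $\mathsf{NP}=\mathsf{RP}$. ∎

**Proof of Corollary 7.** Consider a valid instance from the proof above, with target $\beta^{-1}\mathcal E_{s^\star}$. Set $\mathcal X^{(0)}=a\,\mathcal E_{(1,\dots,1)}$ with $a\ge2$, and replace $y$ by $y+\mathcal A(\mathcal X^{(0)})$. The new target is
$$
\mathcal X^\star=\mathcal X^{(0)}+\beta^{-1}\mathcal E_{s^\star}.
$$
The string $s^\star$ begins and ends with zero. So each unfolding of $\mathcal X^\star$ has two nonzero entries, in different rows and columns, and its singular values are $a$ and $\beta^{-1}\in[1,2]$. Thus $\|\mathcal X^{(0)}-\mathcal X^\star\|_F=\underline\sigma(\mathcal X^\star)$. The choices $a=2$ and $a=2^{N+1}$ give the two versions of the promise.

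The squared distance from $\beta^{-1}\mathcal E_{s^\star}$ to the line spanned by a tensor $\mathcal Y\neq 0$ is $\beta^{-2}(1-\rho(\mathcal Y,\mathcal E_{s^\star}))$. An estimate with the stated accuracy therefore makes $\mathcal Y=\widehat{\mathcal X}-\mathcal X^{(0)}$ satisfy (6) for the original instance. The proof of Theorem 6 then applies. ∎

## Appendix E. Proof of Theorem 8 on the Exponential Lower Bound

Choose $k\ge3$ such that $k$-SAT has no randomized algorithm with running time $O(2^{(1-\gamma/3)n})$. Let $\alpha=\gamma/4$. By Lemma 13, it suffices to treat $2^{\alpha n}$ formulas with at most $c_2n$ clauses each. Fix one of them.

**Arithmetization.** Let $T\ge8k$ be an integer constant, chosen below. Let $p\in(T,2T]$ be prime, and put $\mathbb F=\mathbb F_{p^2}$ and $\ell=\lceil c_2n/T\rceil$. Repeating literals and clauses if needed, arrange the formula as a $T\times\ell$ array of clauses with exactly $k$ literals each.

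For $t\in[T]$ and $i\in[k]$, define $v_{t,i}(z)\in\{0,1\}^\ell\subset\mathbb F^\ell$ as follows. Its $a$-th entry is one exactly when $z$ falsifies the $i$-th literal of clause $(t,a)$. This vector is an affine function of $z$. Since $p>T$, the assignment $z$ satisfies the formula if and only if
$$
\sum_{t=1}^Tv_{t,1}(z)\circ\cdots\circ v_{t,k}(z)=0\quad\text{in }\mathbb F^\ell. \tag{11}
$$

**Encoding.** For large $n$, choose $j\ge1$ with $p^j<8k\ell\le p^{j+1}$. Use the codes of Lemma 14, of length $\nu=(p-1)p^j$, with $D=\ell+p^j$. Then
$$
\dim C_D\ge\ell,\qquad kD\le p^{j+1}/4\le\nu/2,\qquad \dim C_{kD}\le10k^2\ell .
$$
By Gaussian elimination, find a set $I$ of $\ell$ coordinates and a linear map $E:\mathbb F^\ell\to C_D$ with $E(v)|_I=v$. Let $C'\subseteq C_{kD}$ be the span of all $k$-fold entrywise products of words of $C_D$. Let $C''$ be its subspace of words that vanish on $I$. Both can be computed in polynomial time. Define
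$$
\Phi(z)=\sum_{t=1}^TE(v_{t,1}(z))\circ\cdots\circ E(v_{t,k}(z))\in C'.
$$
By (11), $z$ satisfies the formula if and only if $\Phi(z)\in C''$.

Take a basis of $C''$ over $\mathbb F_p$, and multiply each of its elements by $1,2,\dots,2^{\lceil\log_2p\rceil-1}$. Call the resulting vectors $\psi_1,\dots,\psi_{n'}$. The map $\Psi(u)=\sum_iu_i\psi_i$ sends $\{0,1\}^{n'}$ onto $C''$, and
$$
n'\le20k^2\lceil c_2n/T\rceil\lceil\log_2(2T)\rceil .
$$
Choose $T$ so that $n'\le\alpha n$ for all large $n$. Put $N=n+n'$ and
$$
Z=\{(z,u)\in\{0,1\}^N:\Phi(z)=\Psi(u)\}.
$$
The projection of $Z$ onto the first $n$ coordinates is exactly the set of satisfying assignments.

**The test.** Choose $a\in[\nu]$ uniformly, and accept if $\Phi(z)_a=\Psi(u)_a$. Elements of $Z$ are always accepted. For any other string, $\Phi(z)-\Psi(u)$ is a nonzero word of $C_{kD}$, so the acceptance probability is at most $kD/\nu\le1/2$.

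The outcome depends only on the $kT+1$ affine forms $E(v_{t,i}(z))_a$ and $\Psi(u)_a$. This is therefore a test in the sense of Definition 4, with $\Gamma=\mathbb F^{kT+1}$.

Add the equations of Lemma 11 on all $N$ bits. The width becomes $w=2p^{2(kT+1)}$, which depends only on $\gamma$. If the formula is satisfiable, a single string $s^\star$ remains with probability at least $1/(8N)$. Lemma 5 produces polynomially many instances, each of size at most $N^c$. This defines the constant $c$ of the theorem.

**Decoding.** Suppose that the algorithm excluded by the theorem exists. Run it on all these instances, enforcing its bounds on time and output size.

For each estimate, define the mass of a prefix as the sum of $\widehat{\mathcal X}(s)^2/\|\widehat{\mathcal X}\|_F^2$ over all strings $s$ that extend it. A mass is computed by contracting the factors, in time $2^{o(N)}$. Explore the binary tree of prefixes, keeping those with mass at least $2^{-(1-\gamma)N}$. At most $2^{(1-\gamma)N}$ prefixes survive at each level. If (6) holds, every prefix of $s^\star$ survives. Finally, check the surviving strings against the formula.

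For a satisfiable formula, this finds a satisfying assignment with probability $\Omega(1/N)$. Repeat it $O(N)$ times for each formula from Lemma 13. The total time is
$$
2^{\alpha n}\cdot2^{(1-\gamma)(1+\alpha)n+o(n)}\le2^{(1-\gamma/2)n+o(n)} .
$$
This contradicts the choice of $k$. ∎
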